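# Optimal Switching with a Fixed Number of Modes in Polylogarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward induction solves an optimal switching problem one date at a time. We show that this sequential loop can be removed when the number of modes is fixed and the market is a finite Markov chain that the controller does not influence. With $m$ modes, rewards bounded by one and horizon $H$, the value function is found within $\epsilon$ by at most $(C\log H)^{7m}\log(2H/\epsilon)$ linear solves and local updates. No bound on the number of switches, and no lower bound on their cost, is needed. For fixed $m$ this gives polylogarithmic parallel time on polynomially many processors, almost linear expected serial time, and a quasi-polynomial simulation algorithm for path-dependent markets. Actions that move the market cost an extra factor $N\log(2H/\epsilon)$, where $N$ bounds their expected number under an optimal policy. In the discretized order book of Li (2014), $N$ does not grow as the mesh is refined. A reduction from circuit evaluation gives a conditional, almost linear lower bound in $m$ and in $N$.

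## 1 Introduction

### 1.1 Overview

In an optimal switching problem, an agent watches a random market and moves between finitely many modes, paying for each move. The modes may be positions in a stock or operating states of a mine or a power plant (Brennan and Schwartz, 1985; Carmona and Ludkovski, 2008). Such problems are usually solved numerically, by backward induction.

Li (2014) formulated trading in a limit order book as a switching problem and examined its cost on a parallel computer. The states at one date can be processed together, but the dates are processed in turn. Corollary 6.1 of that paper obtains parallel time $|\mathscr T|\times|\mathscr U|$, the number of dates times the number of controls, and the remark after it describes this as the minimum. The paper asks whether the same holds for other methods and other types of control.

There are reasons to expect that it does. Solving Markov decision processes exactly is P-complete (Papadimitriou and Tsitsiklis, 1987). Deterministic and linear-quadratic problems can be parallelized in time because their Bellman operators compose in closed form (Särkkä and García-Fernández, 2023), and this fails when maxima alternate with general expectations. Policy iteration can need a number of linear solves proportional to the grid size, even for an American option (Reisinger and Witte, 2012). Iterated optimal stopping adds one switch per iteration and slows down as switching costs vanish (Reisinger and Zhang, 2019).

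The closest positive results concern a single unknown function. For the obstacle problem with a symmetric M-matrix on $n$ states, Vladu (2025) uses $\tilde O(n^{1/3})$ linear solves. Chen, Peng and Wang (2021) give a nearly linear serial algorithm for the Laplacian case, and Liu, Sidford and Tu (2026) parallelize the related symmetric scaling problem. For general optimal stopping with rewards in $[0,1]$, Chen and Goldberg (2018) obtain error $1/(k+1)$ from $k$ nested expectations. None of these statements covers a switching system with several modes.

### 1.2 This paper

We answer Li's question by bounding the sequential part of the computation in terms of what the controller can influence. The number of dates enters only through its logarithm.

Sections 2 and 3 set up the model and the computational problem. Section 4 proves the main theorem by relating problems with $m$ and $m-1$ modes. Section 5 derives the complexity bounds and returns to the order book. The contributions are as follows.

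(1) **Optimal switching reduces to few linear systems.** For an uncontrolled finite Markov market, bounded rewards and fixed $m$, their number is polylogarithmic in the horizon and the accuracy. It does not depend on the number of market states or of switches (Theorem 4.1). To my knowledge, no such bound was known for a general fixed number of modes.

(2) **Parallel and serial complexity.** For fixed $m$, the problem is solvable in polylogarithmic parallel time on polynomially many processors. It is also solvable in almost linear expected serial time, with polylogarithmic dependence on the horizon (Corollary 5.1).

(3) **Path-dependent markets.** For fixed $m$ and bounded rewards, a conditional simulator suffices to estimate the value at quasi-polynomial cost, in any dimension (Corollary 5.2).

(4) **Price impact.** Actions that move the market enter through their expected number $N$ under an optimal policy (Theorem 5.1). For Li's discretized problem, with fixed market parameters and given transition probabilities, the parallel time is therefore polylogarithmic in the mesh size (Corollary 5.3).

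(5) **Limits.** A power of $m$ or $N$ below one would give a polynomial parallel speed-up of all deep Boolean circuits, on quasi-polynomially many processors (Theorem 5.2).

These are asymptotic results. The constants are large, the dependence on $m$ is exponential, and no practical speed-up is claimed.

Repeatedly solving a residual problem to coarse accuracy is an established idea. It appears in scaling algorithms (Gabow, 1985), in the boosting of dual solutions (Zuzic, 2023), and in the improvement of supersolutions for American options (Chen and Glasserman, 2007). The new ingredients are the halving argument of Lemma 4.1 and the two constructions that make it applicable.

## 2 The market and mode dynamics

### 2.1 Illustration

A small trader holds one of $m$ positions. The market state $x$ may include the date, the prices and the whole order book. At each date the trader moves from position $i$ to a position $j$, pays $k_{ij}(x)$ and earns $f_j(x)$. The value satisfies
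$$V(x,i)=\max_j\Big\{f_j(x)-k_{ij}(x)+\sum_yP(x,y)V(y,j)\Big\}.$$
The formulation below also allows random changes of mode, such as fills in a dark pool, and early termination.

### 2.2 Mathematical formulation

**Definition 2.1.** A *problem with $m$ modes and horizon $H\ge2$* consists of the following data.

(1) A set $X$ of $n$ market states and a substochastic matrix $P$ on $X$.

(2) A function $\tau:X\to[1,H]$ with $\tau\ge1+P\tau$.

(3) At each state $(x,i)\in X\times\{1,\dots,m\}$, a nonempty set of at most $U$ actions $a$, with rewards $r(x,i,a)$.

(4) Probabilities $q(j\mid x,i,a,y)$ that the next mode is $j$, given that the market moves to $y$. Their sum over $j$ is at most one.

Missing mass in $P$ or $q$ ends the process. The problem is *conservative* if $\sum_jq(j\mid x,i,a,y)=1$ always.

With $K$ dates, $\tau$ is the number of remaining dates and $H=K$. With discount factor $1-1/H$, take $\tau\equiv H$. Throughout,
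$$L=\lfloor\log_2H\rfloor+1,$$
so that $L\le H$. The *size* $\Sigma$ of a problem is $m^2U$ times the total number of market states and nonzero entries of $P$.

## 3 The optimal switching problem

### 3.1 The goal of computation

Define
$$P^af(x,i)=\sum_{y,j}P(x,y)\,q(j\mid x,i,a,y)f(y,j),\qquad \mathcal Bf=\max_a\{r+P^af\}.$$
The maximal expected total reward $V$ solves $V=\mathcal BV$. Norms and errors are measured in the supremum norm.

**Problem 3.1.** Given $|r|\le1$ and $\epsilon\in(0,1]$, compute $v$ with $\|v-V\|\le\epsilon$.

A policy that is greedy for such a $v$ is $2H\epsilon$-optimal. Other bounds on $r$ are handled by rescaling.

Our algorithms use two kinds of *steps*.

- A *linear step* computes $(I-Q)^{-1}p$ within a tolerance $H^{-O(1)}$. Here $0\le p\le1$, and $Q$ is a substochastic matrix satisfying Definition 2.1(2).
- A *local step* fills a table indexed by states, actions or transitions. Each entry is obtained by sums, products, maxima and comparisons from entries already known at the same market state and its successors. Applying $\mathcal B$ is an example.

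### 3.2 Well-posedness of the problem

Call $f$ a *subsolution* if $f\le\mathcal Bf$ and a *supersolution* if $f\ge\mathcal Bf$. A function on $X$ is also regarded as a function of $(x,i)$. The operator $\mathcal B$ is monotone and nonexpansive, and
$$\mathcal B(f+\Psi)\le\mathcal Bf+P\Psi,\qquad \mathcal B(f-\Psi)\ge\mathcal Bf-P\Psi\qquad\text{for }\Psi:X\to[0,\infty).\tag{3.1}$$

**Lemma 3.1.** (1) The equation $V=\mathcal BV$ has a unique solution, and $|V|\le\|r\|\tau$.

(2) (Comparison.) Suppose $f\le\mathcal Bf$ and $g\ge\mathcal Bg$ on a set of states, and $f\le g$ off that set. Then $f\le g$ everywhere.

(3) (Repair.) Let $\xi\ge0$. Wherever $f\le\mathcal Bf+\xi$, the function $f-\xi\tau$ satisfies the subsolution inequality. Wherever $f\ge\mathcal Bf-\xi$, the function $f+\xi\tau$ satisfies the supersolution inequality.

**Proof.** Part (3) follows from (3.1) and $P\tau\le\tau-1$.

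For (2), suppose $t=\max(f-g)/\tau>0$. A maximizing state lies in the given set, and there $f-g\le\mathcal B(g+t\tau)-\mathcal Bg\le tP\tau<t\tau$. This is a contradiction.

Since $P\tau\le(1-1/H)\tau$, the operator $\mathcal B$ is a contraction for the norm $\|f/\tau\|$. This gives existence and uniqueness. The bound in (1) follows from (2) and from (3) with $f=0$. $\square$

## 4 Relation between problems with $m$ and $m-1$ modes

**Theorem 4.1.** There is an absolute constant $C$ such that Problem 3.1 with $m$ modes is solved by a deterministic algorithm in at most
$$(CL^7)^m\log(2H/\epsilon)$$
linear and local steps. Each linear system has at most $m!\,n$ unknowns, and each table has size at most $m^{O(m)}O(\Sigma)$. The sequence of steps depends only on $m$, $H$ and $\epsilon$.

The proof is by induction on $m$. We simulate a second controller, called the *guide*, and regard its mode as part of the market. While the real controller is away from the guide, it has only $m-1$ modes available. The difficulty is that it may make many excursions from the guide, and each excursion excludes others. Subsection 4.1 resolves this competition approximately. Subsections 4.2 and 4.3 choose guides that turn the approximation into geometric convergence.

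Throughout this section we assume the induction hypothesis:

> Problem 3.1 with $m-1$ modes is solved in $A\log(2H/\epsilon)$ steps, where $A\ge1$.

For $m=1$ there is nothing to solve, and we take $A=1$.

**Proof of Theorem 4.1.** Proposition 4.2 below solves problems with $m$ modes in $O(L^7A)\log(2H/\epsilon)$ steps. Its auxiliary problems keep the function $\tau$. They have at most $m$ times as many market states, $m^2$ times as many market transitions, and $mU+1$ actions per state. Every loop has a length fixed in advance. Induction gives the theorem. $\square$

### 4.1 Analysis of excursions

**Definition 4.1.** A problem is *anchored* if each market state $x$ has a distinguished mode $o(x)$ and the following conditions hold.

(1) At each *home state* $(x,o(x))$ there is an *idle* action. It has reward zero and leads to mode $o(y)$ with certainty when the market moves to $y$.

(2) The rewards lie in $[-1,1]$, and every state has an action with nonnegative reward.

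(3) The value, denoted by $e$, is at most one.

The other states are *away states*. Condition (2) gives $\mathcal B0\ge0$ and hence $e\ge0$.

**Lemma 4.1.** Consider an anchored problem with $m$ modes. Let $2^{-10}/L\le\delta\le1$ and $C_\delta=8L/\delta$. In $O(L^2A)$ steps one can compute:

(1) a subsolution $\hat\psi$ such that $e\le\delta+C_\delta\hat\psi$ at all home states;

(2) if all rewards are nonnegative and $\mathcal B1\le1$, a supersolution $\hat\phi$ with values in $[0,1]$ such that $\hat\phi\le\delta+C_\delta e$ at all states.

**Proof.** Put
$$\mu=\frac{\delta}{2L}=\frac4{C_\delta},\qquad \xi=\frac{\delta^2}{320LH^2}\le\frac\mu8.$$
All linear systems and all problems with $m-1$ modes are solved within $\xi$. Each of the latter takes $O(LA)$ steps. The functions in Steps 1–4 are exact, and the algorithm uses approximations of them to choose sets.

*Step 1 (extension).* Let $D\subset X$, and let $\Phi:X\to[0,1]$ vanish on $D$. Define $f=\mathcal E_D\Phi$ by three conditions:

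- $f=0$ at all states over $D$;
- $f=\Phi$ at the remaining home states;
- $f=\mathcal Bf$ at the remaining away states.

This is a problem with $m-1$ modes on $X\setminus D$. A transition to a home state terminates it, and the expected payoff $\Phi$ from that transition is added to the reward. By comparison, $\mathcal E_D\Phi\ge0$ and $\mathcal E_D$ is nonexpansive.

For $S\subset X\setminus D$, let $G_D1_S(x)$ be the expected number of visits of the market to $S$ before it enters $D$. This function vanishes on $D$ and solves $u=1_S+Pu$ elsewhere, so it takes one linear step.

*Step 2 (halving).* We offer a rent for being at home over a set $S_l$, keep the points where an excursion is still worthwhile, and double the rent.

Start with $D_0=\emptyset$ and $S_0=X$. For $l=0,\dots,L-1$, put
$$\rho_l=\mu2^l/H,\qquad \Phi_l=\rho_lG_{D_l}1_{S_l},\qquad f_l=\mathcal E_{D_l}\Phi_l.$$
We know $f_l$ within $2\xi$, and hence $\mathcal Bf_l-f_l$ within $4\xi$. The sign of the computed difference gives a set $S_l'\subset S_l$ such that, at home states,
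$$\mathcal Bf_l\ge f_l-4\xi\ \text{ over }S_l',\qquad \mathcal Bf_l\le f_l+4\xi\ \text{ over }S_l\setminus S_l'.\tag{4.1}$$
Let $\Phi_l'=\rho_lG_{D_l}1_{S_l'}$. Form $D_{l+1}$ by adding to $D_l$ the points where the computed value of $\Phi_l'$ exceeds $3\mu/8$, and put $S_{l+1}=S_l'\setminus D_{l+1}$. Then
$$\Phi_l'\ge\mu/4\ \text{ on }D_{l+1}\setminus D_l,\qquad \Phi_l'\le\mu/2\ \text{ off }D_{l+1}.\tag{4.2}$$

We have $\Phi_0\le\mu\tau/H\le\mu$, and $\Phi_{l+1}\le2\Phi_l'\le\mu$ off $D_{l+1}$. Thus $\Phi_l\le\mu$ for all $l\le L$, with $\rho_L$ and $\Phi_L$ given by the same formulas. On $S_L$ we would have $\Phi_L\ge\rho_L>\mu$. Hence $S_L$ is empty. Writing $D=D_L$, we conclude that
$$\text{every }x\notin D\text{ belongs to }S_l\setminus S_l'\text{ for some }l<L.\tag{4.3}$$
One more linear step gives the hitting probability $h$ of $D$. It satisfies $h=1$ on $D$ and $h=Ph$ off $D$.

*Step 3 (lower bound).* Let $\psi_l=f_l-(\Phi_l-\Phi_l')$. This function equals $\Phi_l'$ at home states and vanishes over $D_l$.

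The function $\Psi=\Phi_l-\Phi_l'$ is nonnegative and satisfies $P\Psi\le\Psi$ off $D_l$. By (3.1) and (4.1),
$$\psi_l\le\mathcal B\psi_l+4\xi$$
at away states off $D_l$ and at home states over $S_l'$. At the other home states off $D_l$ we have $\Phi_l'=P\Phi_l'$, so the idle action gives the same inequality.

Now set
$$\psi=\max\Big\{0,\ \psi_0,\dots,\psi_{L-1},\ \tfrac\mu4\,h\,1_{\rm home}\Big\}.$$
We claim that $\psi\le\mathcal B\psi+4\xi$ everywhere. Where $\psi=0$, use $\mathcal B0\ge0$. Where $\psi=\psi_l>0$, use the preceding paragraph. If only the last term attains the maximum, the state is a home state, and it lies off $D$ by (4.2). There the idle action and $h=Ph$ prove the claim.

By Lemma 3.1 and the definition of $\psi$,
$$\psi\le e+4\xi H\ \text{ everywhere},\qquad h\le C_\delta\psi\ \text{ at home states}.\tag{4.4}$$

*Step 4 (upper bound).* Define
$$\chi=\min_{l<L}\{f_l+\Psi_l\},\qquad \Psi_l=h+\sum_{k<L,\ k\ne l}\Phi_k.$$
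At a home state all terms of the minimum are equal, and
$$\chi=h+\sum_{l<L}\Phi_l\le h+\delta/2.\tag{4.5}$$

Off $D$ we have $P\Psi_l\le\Psi_l$, so $\mathcal B\chi\le\mathcal Bf_l+\Psi_l$ for every $l$. At an away state, choose the index that attains the minimum. At a home state, choose the index supplied by (4.3). In both cases $\mathcal B\chi\le\chi+4\xi$.

Over $D$ we have $\chi\ge1\ge e$. Repair and comparison therefore give
$$e\le\chi+4\xi\tau.\tag{4.6}$$

*Step 5 (outputs).* The computed version $\tilde\psi$ of $\psi$ has error at most $4\xi$, so $\tilde\psi\le\mathcal B\tilde\psi+12\xi$. Hence $\hat\psi=\tilde\psi-12\xi\tau$ is a subsolution, and $\hat\psi\ge\psi-16\xi H$. At home states, (4.4)–(4.6) yield
$$e\le\delta/2+20C_\delta\xi H+C_\delta\hat\psi\le\delta+C_\delta\hat\psi.$$
This proves (1).

For (2), let $\phi=\mathcal E_\emptyset\big(\min\{1,h+\sum_l\Phi_l\}\big)$. Since $\mathcal B1\le1$, Step 4 shows that $\min\{1,\chi+4\xi\tau\}$ is a supersolution everywhere. It dominates $\phi$ by comparison, and it exceeds $\phi$ by at most $4\xi H$ at home states. Therefore $\mathcal B\phi\le\phi+4\xi H$ everywhere.

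Since the rewards are nonnegative and $C_\delta\ge1$, the function
$$\delta/2+4C_\delta\xi H+C_\delta e$$
is a supersolution. It dominates $\phi$ at home states by (4.4) and (4.5), and hence everywhere.

The computed version $\tilde\phi$ has error at most $(L+2)\xi\le2H\xi$. Thus
$$\hat\phi=\min\{1,\tilde\phi+8H\xi\tau\}$$
is a supersolution, and $0\le e\le\hat\phi\le\phi+9H^2\xi$. Since $4C_\delta\xi H+9H^2\xi\le\delta/2$, this proves (2).

We used $L+1$ problems with $m-1$ modes and $O(L)$ other steps. $\square$

### 4.2 Conservative problems

A *guide* is a family of probabilities $g(k'\mid x,k,y)$ that sum to one over the modes $k'$. It defines an enlarged market with states $z=(x,k)$ and transition matrix
$$Q(z,z')=P(x,y)\,g(k'\mid x,k,y),\qquad z'=(y,k').$$
The home mode at $z$ is $k$. An original action acts on the enlarged state space by
$$Q^af(z,i)=\sum_{z',j}Q(z,z')\,q(j\mid x,i,a,y)f(z',j).$$
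If $f$ does not depend on the guide's mode, then $Q^af=P^af$.

In a conservative problem, any policy can serve as a guide.

**Proposition 4.1.** For a conservative problem with $m$ modes, Problem 3.1 is solved in $O(L^3A)\log(2H/\epsilon)$ steps.

**Proof.** We maintain a subsolution $v$ and a number $E$ with $0\le V-v\le E$. Initially $v=-\tau$ and $E=2H$. Put
$$\alpha=(r+P^av-v)/E,\qquad e=(V-v)/E\in[0,1].$$
Then $e=\max_a\{\alpha+P^ae\}$, so $\alpha\le1$. Actions with $\alpha<-1$ never attain this maximum, and we discard them for the present iteration.

Let $\pi$ be greedy for $v$. Its actions have $\alpha\ge0$. Take $\pi$ as the guide, give the actions the rewards $\alpha$, and add the idle action at home states.

The function $(z,i)\mapsto e(x,i)$ solves the enlarged Bellman equation, because the idle action contributes only $P^\pi e\le e$. The enlarged problem is therefore anchored. Apply Lemma 4.1(1) with $\delta=1/2$, and set
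$$\psi^*(x,i)=\max_k\hat\psi((x,k),i).$$

Consider the subsolution inequality for $\hat\psi$ at a maximizing $k$. If it holds with an original action $a$, it gives $\psi^*\le\alpha+P^a\psi^*$. If it holds with the idle action, then $k=i$ and it gives $\psi^*\le P^\pi\psi^*$. In both cases $v+E\psi^*$ satisfies the original subsolution inequality.

Taking $k=i$ gives $\psi^*\ge(e-\tfrac12)/(16L)$, and so
$$e-\psi^*\le1-\frac1{32L}.$$
We may thus replace $v$ by $v+E\psi^*$ and multiply $E$ by $1-1/(32L)$. After $O(L\log(2H/\epsilon))$ iterations, $E\le\epsilon$. $\square$

### 4.3 General problems

The problems in Step 1 of Lemma 4.1 terminate on reaching home, so they are not conservative. To close the induction we must allow termination. A policy may then end early, which makes it unsuitable as a guide.

Instead we use a guide that is allowed to break and restart, and choose it to break as seldom as possible. It will be enough to follow it until its second break.

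**Proposition 4.2.** For any problem with $m$ modes, Problem 3.1 is solved in $O(L^7A)\log(2H/\epsilon)$ steps.

**Proof.** We maintain a supersolution $v$ with $0\le v-V\le E$, starting from $v=\tau$ and $E=2H$. Put
$$c=(v-r-P^av)/E\ge0,\qquad w=(v-V)/E\in[0,1].$$
Then $w=\min_a\{c+P^aw\}$. Define
$$\delta_0=\frac18,\quad C_0=\frac{8L}{\delta_0},\quad \delta_1=\frac1{16C_0},\quad C_1=\frac{8L}{\delta_1},\quad \eta=\frac1{16C_0C_1},\quad M=\frac2\eta.$$
Thus $\delta_1=2^{-10}/L$ and $1/\eta=O(L^3)$.

In $O(L^4A)$ steps we shall compute a function $u$ such that
$$u\le c+P^au\ \text{ for every action},\qquad w-u\le1-\eta/24.\tag{4.7}$$
Then $v-Eu$ is a supersolution with error at most $(1-\eta/24)E$. Repeating this $O(L^3\log(2H/\epsilon))$ times proves the proposition.

*Step 1 (costs as hazards).* For each action put $\gamma=\min\{1,Mc\}$ and $\kappa=1-P^a1$. Let $s$ solve
$$s=\max_a\,(1-\gamma)(\kappa+P^as).$$
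If each action fails with probability $\gamma$, then $s\in[0,1]$ is the best probability of terminating without failure. This function is used only in the analysis.

For a maximizing action, $1-s=\gamma+(1-\gamma)P^a(1-s)$. For the same action,
$$w\le\gamma+(1-\gamma)(c+P^aw)\le(1+1/M)\gamma+(1-\gamma)P^aw.$$
Comparison gives
$$w\le(1+\eta/2)(1-s).\tag{4.8}$$

*Step 2 (the guide).* Complete $q$ to $\bar q$ by assigning its missing mass to mode 1. Denote the resulting operators by $\bar P^a$ and $\bar Q^a$. Consider the cost minimization problem
$$W^*(x,i)=\min_{j,a}\big\{1_{j\ne i}+\gamma(x,j,a)+\bar P^aW^*(x,j)\big\},\tag{4.9}$$
where $a$ ranges over the actions at $(x,j)$. It is conservative, has $m$ modes, and satisfies $|W^*(x,i)-W^*(x,k)|\le1$. By Proposition 4.1, we obtain $W$ with $\|W-W^*\|\le\zeta:=1/(16H)$ in $O(L^4A)$ steps.

At $z=(x,k)$, choose a pair $(j,a)$ that minimizes the right side of (4.9) with $W$ in place of $W^*$. Let the guide move according to $\bar q(\cdot\mid x,j,a,y)$. Its *break probability* is
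$$\beta(z)=\begin{cases}\gamma(x,k,a),&j=k,\\ 1,&j\ne k.\end{cases}$$
Since $s\le1$, we have $\kappa+P^as\ge\bar P^as$. Hence
$$s(z)\ge(1-\beta(z))\,Qs(z).\tag{4.10}$$

The residual of $W$ in (4.9) is at most $2\zeta$. Therefore $QW\le W-\beta+2\zeta$, and $\bar P^aW\ge W-\gamma-2\zeta$ for every action $a$. Define
$$\Delta(z,i)=1+W(x,k)-W(x,i)+4\zeta\tau(x).$$
This function is nonnegative, and it is at most $5/4$ at home states. For every action $a$ at $(x,i)$,
$$Q^a\Delta\le\bar Q^a\Delta\le1+QW(z)-\bar P^aW(x,i)+4\zeta(\tau-1)\le\Delta-\beta+\gamma.\tag{4.11}$$
Here and below, $\beta=\beta(z)$ refers to the guide, while $\gamma=\gamma(x,i,a)$ refers to the controller.

*Step 3 (two anchored problems).* Set $\phi_2=0$. For $t=1$ and then $t=0$, consider the following problem.

- The market matrix is $(1-\beta)Q$.
- Action $a$ has mode probabilities $(1-\gamma)q$ and reward $(1-\gamma)(\kappa+\beta Q^a\phi_{t+1})$.
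- The idle action is added at home states.

The Bellman expression of action $a$, applied to a function $f$, is
$$(1-\gamma)\big[\kappa+(1-\beta)Q^af+\beta Q^a\phi_{t+1}\big].\tag{4.12}$$
Since $0\le\phi_{t+1}\le1$, the rewards lie in $[0,1]$ and the constant one is a supersolution. So the problem is anchored. Let $\phi_t$ be the supersolution given by Lemma 4.1(2) with $\delta=\delta_t$.

Suppose $\phi_{t+1}\le b+Bs$ for constants $b\ge0$ and $B\ge1$, where $s$ is evaluated at $(x,i)$. Then $b+Bs$ is a supersolution of problem $t$, and so bounds its value. For the original actions this follows from (4.12) and the definition of $s$. For the idle action it follows from (4.10).

Apply this first with $(b,B)=(0,1)$ and then with $(b,B)=(\delta_1,C_1)$. We obtain
$$\phi_1\le\delta_1+C_1s,\qquad \phi_0\le\delta_0+C_0(\delta_1+C_1s)=\frac3{16}+\frac{s}{16\eta}.\tag{4.13}$$

*Step 4 (removing the guide).* For $t=0,1,2$, let $\sigma_t=\phi_t+(t+\Delta)/2$. Note that $\sigma_2\ge1$.

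For $t=0,1$, take $f=\phi_t$ in (4.12). The bracket is at most one and the whole expression is at most $\phi_t$. So the bracket is at most $\phi_t+\gamma$. Together with (4.11), this gives
$$\kappa+(1-\beta)Q^a\sigma_t+\beta Q^a\sigma_{t+1}\le\phi_t+\gamma+\frac{t+\beta+Q^a\Delta}2\le\sigma_t+\frac32\gamma.\tag{4.14}$$

Now put
$$\sigma(x,i)=\min\Big\{1,\ \min_{k,\ t\in\{0,1\}}\sigma_t((x,k),i)\Big\}.$$
Then $\sigma\le\sigma_t$ for $t=0,1,2$. For every action we have
$$\kappa+P^a\sigma\le\sigma+\tfrac32\gamma.$$
This is immediate where $\sigma=1$. Elsewhere it follows from (4.14) at a minimizing pair $(k,t)$.

Set $u=2(1-\sigma)/(3M)\ge0$. Since $\kappa=1-P^a1$, the last inequality becomes $u\le\gamma/M+P^au\le c+P^au$. This is the first part of (4.7).

For the second part there are two cases. If $s(x,i)>\eta$, then (4.8) gives $w(x,i)\le1-\eta/2$. If $s(x,i)\le\eta$, take $k=i$ and $t=0$. By (4.13), $\sigma(x,i)\le\frac14+\frac58=\frac78$, so $u(x,i)\ge\eta/24$. In both cases $w-u\le1-\eta/24$. $\square$

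## 5 Solving the optimal switching problem

### 5.1 Numerical algorithms

As in Li (2014), arithmetic operations and comparisons have unit cost. In this subsection $m$ is fixed, and constants may depend on it.

**Corollary 5.1.** Problem 3.1 can be solved

(1) in parallel time $O\big(L^{7m+1}\log(2H/\epsilon)\log(2\Sigma)\big)$ on $O(n^3+\Sigma)$ processors;

(2) by a randomized serial algorithm in expected time $\Sigma^{1+o(1)}L^{O(m)}\log(2H/\epsilon)$.

**Proof.** A local step takes logarithmic parallel time and linear work. It remains to implement the linear steps.

(1) From $Q\tau\le(1-1/H)\tau$ we get $\|Q^t\|\le He^{-t/H}$. It therefore suffices to sum the first $O(HL)$ terms of the Neumann series. The identity
$$\sum_{t<2^J}Q^t=\prod_{j<J}\big(I+Q^{2^j}\big)$$
does this with $O(L)$ matrix products.

(2) We use Theorem 2 of Ahmadinejad, Jambulapati, Saberi and Sidford (2019). Let $Q\ge0$ have spectral radius below one and input size $z$, and let $B$ bound the $\ell^1$ and $\ell^\infty$ operator norms of $(I-Q)^{-1}$. With high probability, their algorithm produces a solver for $I-Q$ with expected relative $\ell^2$ residual at most $\xi$. The running time is $z^{1+o(1)}\log^{O(1)}(B/\xi)$.

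In our case $z=O(\Sigma)$ and $B\le m!\,nH$. The error of a solution is at most $H$ times its residual. We check the residual and repeat a call if necessary. $\square$

Part (2) matters for discounted problems, where the standard bound for value iteration is linear in $H$.

**Corollary 5.2.** Let the market state be the history of an arbitrary uncontrolled process over $K\ge2$ dates, and let $|r|\le1$. Suppose that, at unit cost, one can sample the next observation given a history and evaluate $r$ and $q$. Then the initial value can be estimated within $\epsilon$, with probability at least $2/3$, at cost
$$\exp\Big(O\big((\log K)^{7m}\log^2(KU/\epsilon)\big)\Big).$$

**Proof.** Consider the random tree of Broadie and Glasserman (1997), in which each history has $B$ independently sampled successors. Let $d_t$ be the expected maximum, over modes, of the error of the tree value at depth $t$. Since $|V|\le K$, each sampled continuation value of $V$ has standard deviation at most $K/\sqrt B$. Hence
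$$d_t\le mUK/\sqrt B+d_{t+1}.$$
With $B=\lceil(12mUK^2/\epsilon)^2\rceil$, the error at the root is at most $\epsilon/2$ with probability at least $5/6$.

Apply Theorem 4.1 to this finite tree with accuracy $\epsilon/2$. Each entry of a linear step is the expectation of a sum in $[0,K]$ along a path. Estimate it from independent paths. Each step has at most $m!\,B^K$ such entries. By Hoeffding's inequality, $(KU/\epsilon)^{O(1)}$ paths per entry make all estimates in all steps accurate simultaneously, with probability at least $5/6$.

Finally, generate nodes and entries only when they are requested, and store them. The sequence of steps is fixed, and each entry requests at most $(KU/\epsilon)^{O(1)}$ entries of earlier steps. Raising this bound to the number of steps gives the stated cost. $\square$

### 5.2 Price impact and the order book

Now allow additional actions, called *impulses*. An impulse at $(x,i)$ has a reward in $[-1,1]$ and an arbitrary substochastic transition law $p$, subject to
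$$\tau(x)\ge1+\sum_{y,j}p(y,j)\tau(y).$$
It may therefore move the market.

**Theorem 5.1.** Let $|r|\le1$, and let $N\ge1$ be a given integer. Suppose that some optimal stationary policy uses at most $N$ impulses in expectation, from every initial state. Then the value can be computed within $\epsilon\in(0,1]$ in
$$O\big(N(CL^7)^m\log^2(2H/\epsilon)\big)$$
linear and local steps.

**Proof.** We combine Theorem 4.1 with the iteration of Bensoussan and Lions (1984). Given a function $f$, replace each impulse by a terminating action that pays its reward plus $\sum p(y,j)f(y,j)$. This gives a problem of the form in Definition 2.1. Call its value $\mathcal Rf$. The operator $\mathcal R$ is monotone and nonexpansive, and $\mathcal RV=V$.

Let $J$ be the substochastic law of the state just after the first impulse of the given optimal policy. Following that policy shows that $V-\mathcal Rf\le J(V-f)$. By Markov's inequality, $J^{2N}1\le1/2$. Starting from $f=-H$, we obtain
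$$0\le V-\mathcal R^kf\le2H\,2^{-\lfloor k/(2N)\rfloor}.$$

Take $k=2N\lceil\log_2(4H/\epsilon)\rceil$, and compute each application of $\mathcal R$ within $\epsilon/(2k)$. All rewards that arise are $O(H)$, and we may assume $N\le\lceil H\rceil$. So each application takes $O((CL^7)^m\log(2H/\epsilon))$ steps. $\square$

We apply this to the price switching recursion in Section 6.2 of Li (2014), on the grid $\mathscr T\times\mathscr X$ with control set $\mathscr U$. We take its transition probabilities as given rather than sampled. We also assume that prices are truncated to a fixed interval of ticks containing the trading limits $\underline p^b$ and $\bar p^a$.

Let $T$ be the trading horizon and $\Delta t$ the time step. Let $\theta^*$ bound the total intensity of arrivals within the spread, and let $\lambda^*$ bound that of liquidity events in the dark pool. Let $\Gamma$ be the maximum over the grid of
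$$\Lambda=(\bar p^a-p^a)^++(p^b-\underline p^b)^+,$$
where $p^a$ and $p^b$ are the ask and bid prices.

**Corollary 5.3.** Normalize the rewards, including the reward per liquidity event, to lie in $[-1,1]$. For a regular or an internalizing trader, the value of this recursion can be computed within $\epsilon$, on polynomially many processors, in parallel time
$$\big(1+\Gamma+(\theta^*+\lambda^*)T\big)\,\log^{O(1)}\big(2|\mathscr T||\mathscr X||\mathscr U|/\epsilon\big).$$

**Proof.** Split each date into a bounded number of stages, and put the entire state into the market state. Then $m=1$ and $H=O(|\mathscr T|)$. At each state, designate one admissible action as ordinary, namely waiting when it is available, and let it define $P$. All other actions are impulses.

The hidden order needs separate treatment, because it is chosen at every date. It affects the transition only if a liquidity event occurs. That event has a probability $\pi\le\lambda^*\Delta t$ which does not depend on the order. If $\pi=0$, the choice has no effect. Otherwise, write $P_0$ for the transition law given no event, and $P_h$ for the law given an event and the order $h$. Then
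$$\max_h\{r_h+(1-\pi)P_0v+\pi P_hv\}=(1-\pi)P_0v+\pi\max_h\{r_h/\pi+P_hv\}.$$
So the choice can be moved to an auxiliary state that is entered with probability $\pi$.

Impulses now occur only at liquidity events, at arrivals within the spread, at the terminal date, and at voluntary price switches. A voluntary switch lowers $\Lambda$ by at least one. Only an arrival within the spread can raise $\Lambda$, and each arrival raises it by at most one. Hence, from any state and under any policy, the expected number of impulses is at most
$$\Gamma+(2\theta^*+\lambda^*)T+O(1).$$
Apply Theorem 5.1 and implement its steps as in Corollary 5.1(1). $\square$

### 5.3 Limits of parallelization

The next result shows why $m$ and $N$ appear in these bounds. The construction is the interactive proof of Goldwasser, Kalai and Rothblum (2015). We observe that its random challenges form an uncontrolled market, and that only the prover's current claim needs to be kept as a mode.

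**Theorem 5.2.** Consider a layered circuit of binary NAND gates with size $S$, depth $d$ and given inputs. In parallel time $\log^{O(1)}S$, on $2^{O(\log^2S)}$ processors, one can construct a problem with the following properties.

(1) It has size $2^{O(\log^2S)}$, rewards in $[0,1]$, $m=O(d\log^2S)$ modes and horizon $O(d\log S)$.

(2) Its value at a specified state is one if the circuit outputs one, and is at most $1/2$ otherwise.

The same problem can be written with one mode and at most $N=O(d\log S)$ impulses.

**Proof.** Pad the layers and index each by $\{0,1\}^\ell$, with $2\le\ell=O(\log S)$. Let $R=d(2\ell+1)$, and let $\mathbb F$ be a prime field with $2R\ell\le|\mathbb F|\le4R\ell$.

Write $W_t$ for the multilinear extension of the gate values in layer $t$. Write $I_t(z,x,y)$ for the multilinear extension of the indicator that gate $z$ of layer $t$ has ordered inputs $x,y$. Then
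$$W_t(z)=\sum_{x,y\in\{0,1\}^\ell}g_{t,z}(x,y),\qquad g_{t,z}(x,y)=I_t(z,x,y)\big(1-W_{t-1}(x)W_{t-1}(y)\big),$$
because both sides are multilinear in $z$ and agree at Boolean points.

A market state records $(t,z,\rho_1,\dots,\rho_k)$ and the most recent random draw. Here $z\in\mathbb F^\ell$ and $0\le k\le2\ell$. For $t\ge1$, its *correct claim* is the sum of $g_{t,z}(\rho_1,\dots,\rho_k,b)$ over Boolean $b$. For $t=0$ it is $W_0(z)$. A mode $i\in\mathbb F$ is a claim.

At each step the controller either quits with reward zero or names a polynomial $f$ of degree at most $\ell$. The market then draws a uniform $\rho\in\mathbb F$, and the new mode is $f(\rho)$. There are two cases.

- If $k<2\ell$, the polynomial must satisfy $f(0)+f(1)=i$, and the market appends $\rho$.
- If $k=2\ell$, write $(\rho_1,\dots,\rho_{2\ell})=(x,y)$. The polynomial must satisfy $I_t(z,x,y)(1-f(0)f(1))=i$, and the market moves to $(t-1,\,x+\rho(y-x))$.

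At $t=0$ the process ends, with reward one if the claim is correct. All other rewards are zero. Start at the output gate with claim one.

In either case, the next correct claim is a polynomial $f^*$ in $\rho$ of degree at most $\ell$. This polynomial is admissible exactly when the current claim is correct. A correct claim can therefore be kept correct. From an incorrect claim, every admissible $f$ differs from $f^*$, so the claim becomes correct with probability at most $\ell/|\mathbb F|$. A union bound over the $R$ steps proves (2).

The tables require only evaluations of $I_t$, of $W_0$ and of univariate polynomials. These are explicit sums of products and can be computed in polylogarithmic parallel time. There are $|\mathbb F|^{O(\ell)}$ entries.

For the last assertion, include the claim in the market state and treat the polynomials as impulses. $\square$

**Remark 5.1.** Suppose that, for some $\alpha\in(0,1)$, a Boolean parallel algorithm reached accuracy $1/5$ on polynomially many processors in time $m^{1-\alpha}\log^{O(1)}(\Sigma H)$. By Theorem 5.2, every layered circuit could then be evaluated in time $d^{1-\alpha}\log^{O(1)}S$ on quasi-polynomially many processors. The same holds with $N$ in place of $m$. No such general speed-up is known. If none exists, the exponent of $N$ in Theorem 5.1 is optimal.

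For the number of modes, a gap remains between this conditional, almost linear lower bound and the exponential upper bound of Theorem 4.1. I have not determined whether polynomial dependence on $m$ is possible.

## References

Ahmadinejad, A., Jambulapati, A., Saberi, A. and Sidford, A. (2019). Perron–Frobenius theory in nearly linear time. *SODA*. arXiv:1810.02348.

Bensoussan, A. and Lions, J.-L. (1984). *Impulse Control and Quasi-Variational Inequalities*. Gauthier-Villars.

Brennan, M. and Schwartz, E. (1985). Evaluating natural resource investments. *Journal of Business* 58.

Broadie, M. and Glasserman, P. (1997). Pricing American-style securities using simulation. *Journal of Economic Dynamics and Control* 21.

Carmona, R. and Ludkovski, M. (2008). Pricing asset scheduling flexibility using optimal switching. *Applied Mathematical Finance* 15.

Chen, L., Peng, R. and Wang, D. (2021). 2-norm flow diffusion in near-linear time. *FOCS*.

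Chen, N. and Glasserman, P. (2007). Additive and multiplicative duals for American option pricing. *Finance and Stochastics* 11.

Chen, Y. and Goldberg, D. (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Gabow, H. (1985). Scaling algorithms for network problems. *Journal of Computer and System Sciences* 31.

Goldwasser, S., Kalai, Y. and Rothblum, G. (2015). Delegating computation: interactive proofs for muggles. *Journal of the ACM* 62.

Li, Q. (2014). Facilitation and internalization optimal strategy in a multilateral trading context. arXiv:1404.7320.

Liu, C.-H., Sidford, A. and Tu, T.-W. (2026). Near-optimal parallel M-matrix scaling. arXiv:2610.22302.

Papadimitriou, C. and Tsitsiklis, J. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research* 12.

Reisinger, C. and Witte, J. H. (2012). On the use of policy iteration as an easy way of pricing American options. arXiv:1012.4976.

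Reisinger, C. and Zhang, Y. (2019). A penalty scheme for monotone systems with interconnected obstacles: convergence and error estimates. arXiv:1808.04747.

Särkkä, S. and García-Fernández, Á. (2023). Temporal parallelization of dynamic programming and linear quadratic control. *IEEE Transactions on Automatic Control* 68.

Vladu, A. (2025). Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619.

Zuzic, G. (2023). A simple boosting framework for transshipment. *ESA*.
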